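# A Short Convergence Proof for the Generalized Nonlinear Programming Circuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Forti, Nistri, and Quincampoix studied a nonsmooth penalty circuit (G-NPC) for minimizing a regular, possibly nonconvex, function over a bounded set defined by convex constraints with a strictly feasible point. Fix an open ball that is centered at this point and contains the feasible set. They proved that, above an explicit threshold for the penalty parameter, the equilibria in the ball are exactly the constrained critical points, and every trajectory starting in the ball stays there and approaches the set of these points. We give a short proof with the same hypotheses and the same threshold. One explicit radial map onto the feasible set both identifies the equilibria and confines the trajectories, without Lagrange multipliers or a formula for the normal cone. Convergence follows from a direct estimate of the distance to the graph of the velocity field. The radial map also evaluates one factor of the threshold in closed form. The results of the same authors for convex, quadratic, and linear problems follow in a few lines.**

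***Index Terms*—Differential inclusions, error bounds, exact penalty, neural networks, nonsmooth optimization.**

## Notation

| Symbol | Meaning |
|---|---|
| $\langle x,y\rangle$, $\lVert x\rVert$ | Euclidean scalar product and norm. |
| $b(0,R)$ | Open ball of radius $R$ about the origin of $\mathbb{R}^q$. |
| $\overline{E}$, $\mathrm{int}(E)$, $\partial E$ | Closure, interior, and boundary of a set $E$. |
| $\mathrm{dist}(x,E)$ | Euclidean distance from $x$ to $E$. |
| $f'(x;h)$ | One-sided derivative of $f$ at $x$ in the direction $h$. |
| $\partial f(x)$ | Clarke's generalized gradient of $f$ at $x$. |

## I. Introduction

An analog circuit can solve a constrained optimization problem by descending an energy made of the objective function and a penalty for infeasibility. Kennedy and Chua [1] designed such a circuit for smooth problems. Their penalty is quadratic, so the computed solution is in general approximate. Forti, Nistri, and Quincampoix [2] used a nonsmooth penalty instead and allowed nonsmooth data. Their circuit, G-NPC, is governed by a differential inclusion.

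The central result of [2] is its Theorem 1, which treats a regular objective function and convex constraints with a bounded feasible set and a strictly feasible point. It gives a threshold for the penalty parameter above which, within a prescribed ball, the circuit has exactly the right equilibria and all trajectories approach them. The other four theorems of [2] rest on it. Related convergence results were obtained by Nistri and Quincampoix [3]. Bian and Xue [4] also admitted affine equality constraints and showed that, for a large penalty parameter, their network reaches the feasible set in finite time.

The proof in [2] has three parts. Estimates on the gradients of the violated constraints exclude infeasible equilibria and confine the trajectories. A representation of the normal cone by the active constraints, with a bound on the resulting multipliers, handles the boundary of the feasible set. Finally, an argument by contradiction estimates the time spent, and the energy lost, on each excursion away from the critical set.

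This paper replaces the first two parts by a single observation: shrinking any point toward the strictly feasible point by an explicit factor makes it feasible, and moves it by at most a constant times its penalty. That constant turns out to be exactly the one in the threshold of [2]. The third part is replaced by the observation that the distance from $(x(t),0)$ to the graph of the velocity field, and its rate of change, are both bounded by the speed of the trajectory $x(t)$.

The tools are classical. Moving toward a strictly feasible point is the device behind the error bound of Robinson [5]; see also Mangasarian [6] and Bertsekas [7]. That error bounds lead to exact penalties is well known [8], [9, Prop. 2.4.3]. Our two Lyapunov functions, the norm and the energy, are those of [2]. The energy inequality is one half of the usual chain rule for regular functions (cf. [10, Lemma 4.11]). Distance to a graph is a familiar measure of the defect of an approximate solution [11, Lemma 8], and our last step is a standard variant of Barbălat's lemma [12]. The contribution here is the proof obtained by combining them. No result of [2] is used.

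### A. Preliminaries

We need only the following textbook facts.

*1) Convex Sets:* A nonempty compact convex set $E$ is determined by its support function $h\mapsto\max_{\xi\in E}\langle\xi,h\rangle$. The support function of a sum of sets is the sum of their support functions. The normal cone to a closed convex set $\mathcal S$ at $x\in\mathcal S$ is
$$N_{\mathcal S}(x)=\{u:\langle u,y-x\rangle\le0\ \text{ for all }y\in\mathcal S\}.$$

*2) Regular Functions [9, Secs. 2.1–2.3]:* Let $f:\mathbb R^q\to\mathbb R$ be locally Lipschitz. The map $\partial f$ has nonempty compact convex values and a closed graph, and it is bounded on bounded sets. Also, $\partial(-f)=-\partial f$. The function $f$ is *regular* if, for all $x$ and $h$, $f'(x;h)$ exists and
$$f'(x;h)=\max_{\xi\in\partial f(x)}\langle\xi,h\rangle. \tag{1}$$
Every convex $f:\mathbb R^q\to\mathbb R$ is locally Lipschitz and regular, and satisfies
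$$\xi\in\partial f(x)\iff\langle\xi,y-x\rangle\le f(y)-f(x)\ \text{ for all }y. \tag{2}$$

*3) Differential Inclusions [13, Sec. 7]:* Let a set-valued map $F$ on $\mathbb R^q$ have nonempty compact convex values and a closed graph, and be bounded on bounded sets. A solution of $\dot x\in F(x)$ is a locally absolutely continuous function satisfying the inclusion for almost all (a.a.) $t$. At least one solution starts from each point. We always take solutions to be maximally extended forward in time. A bounded solution is then defined for all $t\ge0$.

## II. The Programming Problem and the Circuit

The problem is to minimize $\phi:\mathbb R^q\to\mathbb R$ over
$$\mathcal S=\{x\in\mathbb R^q:f_j(x)\ge0,\ j=1,\dots,p\}.$$
Throughout the paper we make the hypotheses of [2, Th. 1].

*Assumption 1:* The function $\phi$ is locally Lipschitz and regular on $\mathbb R^q$. ■

*Assumption 2:* Each $-f_j:\mathbb R^q\to\mathbb R$ is convex, $\mathcal S$ is bounded, and there is a point at which all the $f_j$ are positive. ■

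We place the origin at that point. Then $\mathcal S$ is compact and convex, $0\in\mathrm{int}(\mathcal S)$, and
$$f_m=\min_j f_j(0)>0 .$$
Let $\phi_m$ be the minimum of $\phi$ on $\mathcal S$, and $\mathcal M$ the set of points of $\mathcal S$ where it is attained. The set of critical points is
$$\mathcal C=\{x\in\mathcal S:0\in\partial\phi(x)+N_{\mathcal S}(x)\}.$$

For a penalty parameter $\sigma>0$, the equations of G-NPC, in vector form, are
$$\dot x\in F^\sigma(x)=-\partial\phi(x)-\sum_{j=1}^p d(f_j(x))\,\partial f_j(x). \tag{3}$$
The diode characteristic $d(s)$ equals $\{0\}$ for $s>0$, $[-\sigma,0]$ for $s=0$, and $\{-\sigma\}$ for $s<0$. The set of equilibria is $\mathcal E_\sigma=\{x:0\in F^\sigma(x)\}$.

Define the penalty and the energy by
$$\mathcal B(x)=\sum_{j=1}^p\max\{0,-f_j(x)\},\qquad W^\sigma=\phi+\sigma\mathcal B .$$
The function $\mathcal B$ is convex and nonnegative, and its zero set is $\mathcal S$. The following description of the circuit is also given in [2].

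*Property 1:* For every $x$, we have $F^\sigma(x)=-\partial\phi(x)-\sigma\,\partial\mathcal B(x)$. ■

*Proof:* The set $d(f_j(x))\,\partial f_j(x)$ is compact and convex. By (1) applied to $-f_j$, its support function is
$$0,\qquad \sigma\max\{0,-f_j'(x;h)\},\qquad\text{or}\qquad-\sigma f_j'(x;h),$$
according as $f_j(x)$ is positive, zero, or negative. In each case this is the directional derivative of $\sigma\max\{0,-f_j\}$ at $x$. The sum in (3) therefore has support function $\sigma\mathcal B'(x;h)$, as does $\sigma\,\partial\mathcal B(x)$. ■

In particular, $F^\sigma$ has the properties required in Section I-A-3.

## III. Main Results

Section III-A proves [2, Th. 1]. Section III-B deduces the stronger conclusions available when $\phi$ is convex.

### A. Convex Constraints

Fix $R$ with $\mathcal S\subset b(0,R)$. The compact set $K=\overline{b(0,R)\setminus\mathcal S}$ contains $\partial\mathcal S$. The threshold of [2] is $\Gamma(R)=M_\phi(R)M_{\mathcal B}(R)$, where
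$$M_\phi(R)=\max_{x\in K}\ \max_{v\in\partial\phi(x)}\|v\|,\qquad M_{\mathcal B}(R)=\max_{x\in K}\frac{\|x\|}{f_m+\mathcal B(x)} .$$

Our proof uses the radial map
$$\pi(y)=\frac{f_m}{f_m+\mathcal B(y)}\,y$$
and the constants $\tilde R=\max_{x\in\mathcal S}\|x\|$ and $\kappa=\tilde R/f_m$.

*Property 2:* For every $y\in\mathbb R^q$,
$$\pi(y)\in\mathcal S,\qquad\|y-\pi(y)\|\le\kappa\,\mathcal B(y). \tag{4}$$
Moreover, $M_{\mathcal B}(R)=\kappa$. ■

*Proof:* Put $\theta=f_m/(f_m+\mathcal B(y))\in(0,1]$. Since $f_j$ is concave,
$$f_j(\theta y)\ge\theta f_j(y)+(1-\theta)f_j(0)\ge-\theta\mathcal B(y)+(1-\theta)f_m=0 .$$
Thus $\pi(y)\in\mathcal S$, and so
$$\frac{\|y\|}{f_m+\mathcal B(y)}=\frac{\|\pi(y)\|}{f_m}\le\kappa .$$
Multiplying by $\mathcal B(y)$ gives the inequality in (4). The last display is an equality at any point of $\mathcal S$ of norm $\tilde R$. Such a point lies in $\partial\mathcal S\subset K$, so $M_{\mathcal B}(R)=\kappa$. ■

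From here on, the individual constraints play no role in this section.

*Theorem 1 ([2, Th. 1]):* Let Assumptions 1 and 2 hold, let $\mathcal S\subset b(0,R)$, and let $\sigma>\Gamma(R)$.

a) We have $\mathcal C=\mathcal E_\sigma\cap b(0,R)\ne\emptyset$.

b) Every solution of (3) with $x(0)\in b(0,R)$ is defined and lies in $b(0,R)$ for all $t\ge0$, and
$$\lim_{t\to+\infty}\mathrm{dist}(x(t),\mathcal C)=0. \qquad ■$$

*Proof:* Write $M=M_\phi(R)$. By Property 2, the hypothesis on $\sigma$ says that
$$\eta=\sigma/\kappa-M>0. \tag{5}$$

(a) First let $x\in b(0,R)\setminus\mathcal S$. Take $\xi=-v-\sigma z\in F^\sigma(x)$, with $v\in\partial\phi(x)$ and $z\in\partial\mathcal B(x)$, and put $e=x-\pi(x)$. By (2) and (4),
$$\langle z,e\rangle\ge\mathcal B(x)-\mathcal B(\pi(x))=\mathcal B(x)\ge\|e\|/\kappa .$$
Since $\|v\|\le M$, it follows that $\langle\xi,e\rangle\le-\eta\|e\|$. As $e$ is a positive multiple of $x\neq0$,
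$$\langle\xi,x\rangle\le-\eta\|x\|<0\qquad\text{for all }x\in b(0,R)\setminus\mathcal S,\ \xi\in F^\sigma(x). \tag{6}$$
Hence all equilibria in the ball lie in $\mathcal S$.

Now let $x\in\mathcal S$ and $u\in-\partial\phi(x)$. To obtain $\mathcal C=\mathcal E_\sigma\cap b(0,R)$, it suffices to show that
$$u\in N_{\mathcal S}(x)\iff u\in\sigma\,\partial\mathcal B(x).$$
By (2), the right-hand condition means that $\langle u,y-x\rangle\le\sigma\mathcal B(y)$ for all $y$. Restricting to $y\in\mathcal S$ gives the left-hand condition. Conversely, let $u\in N_{\mathcal S}(x)$. Then $\|u\|\le M$, because either $x\in\partial\mathcal S\subset K$ or $u=0$. By (4), for every $y$,
$$\langle u,y-x\rangle=\langle u,y-\pi(y)\rangle+\langle u,\pi(y)-x\rangle\le M\kappa\,\mathcal B(y)+0\le\sigma\mathcal B(y).$$
This proves the equality in (a). Nonemptiness is obtained at the end of the proof.

(b) Let $\rho=\max\{\|x(0)\|,\tilde R\}<R$. By (6), $\|x(t)\|^2$ decreases on any time interval on which $\rho<\|x(t)\|<R$. Hence $\|x(t)\|$ never exceeds $\rho$, and the solution is defined for all $t\ge0$.

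Since $W^\sigma$ is locally Lipschitz, $W^\sigma(x(t))$ is locally absolutely continuous, and for a.a. $t$,
$$-\frac{d}{dt}W^\sigma(x(t))=\lim_{s\to0^+}\frac{W^\sigma(x(t)-s\dot x(t))-W^\sigma(x(t))}{s}\ge\|\dot x(t)\|^2 . \tag{7}$$
The equality holds because $x(t-s)=x(t)-s\dot x(t)+o(s)$. The inequality is (1) for $\phi$ and $\mathcal B$ in the direction $-\dot x(t)$, a vector that belongs to $\partial\phi(x(t))+\sigma\,\partial\mathcal B(x(t))$. As $W^\sigma$ is bounded on the ball, $\|\dot x\|^2$ is integrable on $[0,+\infty)$.

Let $G\subset\mathbb R^q\times\mathbb R^q$ be the graph of $F^\sigma$, and set
$$\delta(y)=\mathrm{dist}\big((y,0),G\big),\qquad g(t)=\delta(x(t)).$$
Since $(x(t),\dot x(t))\in G$ and $\delta$ is 1-Lipschitz, for a.a. $t$ we have
$$g(t)\le\|\dot x(t)\|,\qquad|\dot g(t)|\le\|\dot x(t)\| .$$
The derivative $2g\dot g$ of $g^2$ is thus integrable, so $g^2$ has a limit as $t\to+\infty$. The limit is zero because $g^2$ is integrable too.

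Every limit point $\bar x$ of $x(t)$ as $t\to+\infty$ therefore satisfies $\delta(\bar x)=0$ and $\|\bar x\|\le\rho$. Since $G$ is closed, $\bar x\in\mathcal E_\sigma\cap b(0,R)=\mathcal C$. The trajectory is bounded, so $\mathrm{dist}(x(t),\mathcal C)\to0$. Finally, at least one solution starts from the origin, and it has a limit point, so $\mathcal C\ne\emptyset$. ■

*Remarks:*

1) The two applications of (4) in part (a) replace Appendix I of [2], the normal cone formula [9, Th. 2.4.7], and the estimate of the multipliers. The two bounds on $g$ replace the analysis of excursions. Property 2 also replaces Appendix II of [2], which proves $M_{\mathcal B}(R)\le\tilde R/f_m$ for affine constraints. Equality in fact holds whenever Assumption 2 does.

2) The computation leading to (6) also gives finite-time feasibility, a property of the kind established in [4], under the hypotheses of Theorem 1. For $x\in b(0,R)\setminus\mathcal S$, take $e=x-P(x)$, where $P(x)$ is the point of $\mathcal S$ nearest to $x$. By (4) we still have $\|e\|\le\kappa\mathcal B(x)$, and hence $\langle\xi,e\rangle\le-\eta\|e\|$ for all $\xi\in F^\sigma(x)$. The gradient of $\mathrm{dist}(\cdot,\mathcal S)$ at $x$ is $e/\|e\|$, so $\mathrm{dist}(x(t),\mathcal S)$ decreases at rate at least $\eta$ whenever it is positive. Thus $x(t)\in\mathcal S$ for all $t\ge\mathrm{dist}(x(0),\mathcal S)/\eta$.

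3) The hypothesis $\sigma>\Gamma(R)$ cannot in general be relaxed to $\sigma\ge\Gamma(R)$.

   *Example 1:* Take the data of [2, Example 1], namely $\phi(x)=-x$, $f_1(x)=1-|x|$, and $R=2$. Then $\Gamma(2)=1$ and $\mathcal C=\{1\}$. For $\sigma=1$, every $x\in(1,2)$ is an equilibrium, so both (a) and (b) fail. ■

### B. Convex Programming Problems

*Theorem 2 ([2, Th. 2]):* Let the hypotheses of Theorem 1 hold, and let $\phi$ be convex. Then $\mathcal M=\mathcal E_\sigma\cap b(0,R)\neq\emptyset$. Exactly one solution of (3) starts from each $x_0\in b(0,R)$. It stays in $b(0,R)$ for all $t\ge0$, and $\mathrm{dist}(x(t),\mathcal M)\to0$. ■

*Proof:* The energy is now convex. By (1) and Property 1, the sets $-F^\sigma(x)$ and $\partial W^\sigma(x)$ have the same support function, so they coincide. By (2), $\mathcal E_\sigma$ is the set of minimizers of $W^\sigma$ on $\mathbb R^q$. By Theorem 1, this set meets $\mathcal S$, where $W^\sigma=\phi$. Hence
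$$\min_{\mathbb R^q}W^\sigma=\phi_m,\qquad\mathcal M=\mathcal E_\sigma\cap\mathcal S=\mathcal C. \tag{8}$$
For any two solutions $x$ and $y$, (2) gives $\langle\dot x-\dot y,x-y\rangle\le0$ for a.a. $t$, which proves uniqueness. The remaining assertions follow from Theorem 1. ■

*Theorem 3 ([2, Th. 3]):* Let the hypotheses of Theorem 2 hold, and suppose that
$$\mu=\inf\{\|\xi\|:\xi\in F^\sigma(x),\ x\in\mathcal S\setminus\mathcal M\}>0, \tag{9}$$
where $\inf\emptyset=+\infty$. Then the solution starting from $x_0\in b(0,R)$ lies in $\mathcal M$ for all $t\ge t_e$, where
$$t_e=\frac{W^\sigma(x_0)-\phi_m}{\min\{\mu^2,\eta^2\}} \tag{10}$$
and $\eta$ is given by (5). ■

*Proof:* By (6) and (9), the speed is at least $\min\{\mu,\eta\}$ for a.a. $t$ before the solution meets the closed set $\mathcal M$. By (7) and (8), this cannot last longer than $t_e$. The points of $\mathcal M$ are equilibria, so by uniqueness the solution is constant from then on. ■

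When $\Gamma(R)>0$, we have $\eta=M_\phi(R)(\sigma-\Gamma(R))/\Gamma(R)$, which is the constant $\eta_2$ of [2]. The constant $\eta_1$ of [2] is a lower bound for $\mu$. Thus (10) implies the estimate given there.

## IV. Linear and Quadratic Programming Problems

In this section the $f_j$ are affine and satisfy Assumption 2, with the origin strictly feasible.

### A. Quadratic Programming Problems

*Theorem 4 ([2, Th. 4]):* Let $\phi(x)=\langle a,x\rangle+\frac12\langle x,Qx\rangle$, with $Q$ symmetric and positive definite. If $\mathcal S\subset b(0,R)$ and $\sigma>\Gamma(R)$, then the unique solution of (3) starting from any $x_0\in b(0,R)$ converges to the unique minimizer of $\phi$ on $\mathcal S$. ■

*Proof:* Strict convexity makes $\mathcal M$ a single point, and Theorem 2 applies. ■

### B. Linear Programming Problems

*Theorem 5 ([2, Th. 5]):* Let $\phi(x)=\langle a,x\rangle$ and $\sigma>\tilde R\|a\|/f_m$. Then $\mu>0$. For every $x_0\in\mathbb R^q$, the unique solution of (3) starting from $x_0$ lies in $\mathcal M$ for all $t\ge t_e$, where $t_e$ is given by (10) with $\eta=\sigma f_m/\tilde R-\|a\|$. ■

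*Proof:* By Property 2, $\Gamma(R)=\tilde R\|a\|/f_m$ for every $R>\tilde R$, so we may choose $R>\|x_0\|$. The compact set $F^\sigma(x)$ depends only on the signs of $f_1(x),\dots,f_p(x)$, and hence ranges over a finite family. By Theorem 2, it omits $0$ when $x\in\mathcal S\setminus\mathcal M$. Therefore $\mu>0$, and Theorem 3 applies. ■

The case $a=0$ is included. There $\mathcal M=\mathcal S$ and $\mu=+\infty$, so $t_e=W^\sigma(x_0)/\eta^2$.

## V. Conclusion

We have reproved the convergence theorem for G-NPC with its original hypotheses and threshold. Once the circuit is written in terms of the convex penalty $\mathcal B$, the constraints enter only through the radial error bound (4). Outside the feasible set, this bound makes every velocity in the ball point inward. On the feasible set, it turns every normal vector of length at most $M_\phi(R)$ into a subgradient of $\sigma\mathcal B$. The regularity of the objective function is used once, in (7), to make the speed square integrable, and convergence then follows from the closedness of the graph of the velocity field.
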